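# Worst-Case Convergence and Lower Bounds for Generative Deep Linear Networks with Bures-Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep linear generators trained with the Bures-Wasserstein loss. Bréchet et al. (2023) proved convergence of gradient flow and gradient descent from balanced initial weights with a deficiency margin $c$. We determine how far these guarantees can be improved.

For gradient flow, balancedness is unnecessary. We compute the worst-case loss over all weights with margin $c$, exactly and at every time, and a balanced network attains it. For gradient descent from balanced weights, we find the worst-case iteration count up to a universal constant. At large depth it is proportional to $1/c$. Without balancedness we prove a lower bound of order $c^{-3}/\log(1/c)$, for layers of essentially the same norms, and an upper bound of order $c^{-3}$. Finally, we construct a full-rank trajectory that violates both hypotheses by arbitrarily little and converges to a rank-deficient generator.

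## 1. Introduction

We consider the problem of fitting a centered Gaussian with a depth-$N$ linear generator in the Bures-Wasserstein (BW) distance. Bréchet et al. (2023) studied it as a tractable model of Wasserstein generative networks. Their convergence results rest on two hypotheses adapted from the theory of the squared error loss. The initial layers are *balanced*, and the initial generator has a *modified deficiency margin* $c>0$. They obtain an exponential rate for gradient flow, and an iteration bound for gradient descent that contains the factor $(2/c^2)^N$. They also suggest that depth accelerates training, and ask whether the margin can be relaxed and whether rank can be lost in the limit.

We show that the BW loss responds to these hypotheses differently from the squared error. The loss depends on the end-to-end matrix $W$ only through $WW^\top$, so $W^\top\nabla L^1(W)$ is symmetric. This symmetry prevents any factorization of $W$ from making the parameter gradient small. Consequently, imbalance does not change the worst case of the flow. It does change the worst case of gradient descent, because the curvature of an unbalanced network can grow by a factor of nearly $c^{-2}$ during training.

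### 1.1. Contributions

- We compute the infimum of the gradient norm over all factorizations of a matrix (Theorem 3.1). For the BW loss we deduce a sharp Polyak-Łojasiewicz inequality with no condition on the layers (Theorem 3.2).
- We determine the exact worst-case loss of gradient flow under the margin condition alone (Theorem 4.1).
- We prove matching upper and lower bounds for constant-step gradient descent from balanced weights (Theorem 4.5). Both increase with depth.
- We construct unbalanced networks that force a nearly cubic dependence on $1/c$, and we match this lower bound up to one logarithm (Theorem 4.6).
- We show that balancedness alone also suffices for the flow (Proposition 5.1). At depth four or more, the two hypotheses cannot both be relaxed, however slightly (Theorem 5.2).

### 1.2. Related works

**Balancedness and margins.** The closest work is Bréchet et al. (2023). The two hypotheses come from Arora et al. (2019a), who treat the squared error and show that gradient descent can fail without either one. Min et al. (2021) show that a margin suffices for the two-layer squared error flow, at a rate that depends on the imbalance. Min et al. (2023) and Zhang and Peyré (2026) derive rates from conserved quantities. Al Mamun et al. (2026) find the exact worst-case squared error for prescribed imbalances with one sign change. Our flow bound is uniform over all imbalances. The inequality behind it fails for the squared error (Remark 3.3).

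**Products of layer gradients.** The idea of multiplying layer gradients to eliminate the factorization is due to earlier work. Mulayoff and Michaeli (2020) use it to bound the sharpness of minima, and Fang et al. (2026) prove that their bound is attained. Elhishi et al. (2026) use it for Kurdyka-Łojasiewicz exponents of the squared error. We combine it with the symmetry of generative losses and a trace inequality of Araki (1990).

**Lower bounds and stability.** The scalar dynamics, and the observation that stable step sizes shrink with depth, go back to Saxe et al. (2014). Shamir (2019) proves bounds exponential in depth for scalar networks that need not have a margin. Our examples do have a margin. The instability of sharp minima is well known (Ahn et al., 2022; Fang et al., 2026), and we use a version of the standard cone argument for it.

### 1.3. Notations

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\sigma_n$ for the $n$th singular value. Vectors and tuples of matrices carry the Euclidean norm $\|\cdot\|$. The target $\Sigma_0\in\mathbb R^{n\times n}$ has eigenvalues $s_1^2\ge\dots\ge s_n^2>0$, with $s_i>0$. We set
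$$S=s_1,\qquad s=s_n,\qquad \kappa=S^2/s^2.$$
The symbols $\asymp$ and $\lesssim$ hide universal constants.

## 2. Linear generators and their gradients

Let $N\ge2$. The parameter is $\theta=(W_1,\dots,W_N)\in\Theta$, with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $d_0=m$ and $d_N=n$. We assume $d_j\ge n$ for all $j$, since otherwise no weights have a positive margin. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and put $W=\mu(\theta)=W_{N:1}$ and $\Sigma=WW^\top$.

The BW loss is $L^N=L^1\circ\mu$, where (Bhatia et al., 2019)
$$L^1(W)=\operatorname{tr}\Big(\Sigma+\Sigma_0-2(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})^{1/2}\Big)=\min_{UU^\top=I_n}\|W-\Sigma_0^{1/2}U\|_F^2. \tag{1}$$
It is analytic on $\Theta_*=\{\theta:\operatorname{rank}W=n\}$. With $G=\nabla L^1(W)$, the gradient $g=\nabla L^N(\theta)$ has components
$$g_j=W_{N:j+1}^\top\,G\,W_{j-1:1}^\top. \tag{2}$$

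**Definition 2.1 (Balanced weights).** The weights are *balanced* if $D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top$ vanishes for all $j<N$.

Since $W_{j+1}^\top g_{j+1}=g_jW_j^\top$, the flow $\dot\theta=-g$ conserves each $D_j$. Balanced layers share their nonzero singular values and satisfy $WW^\top=(W_NW_N^\top)^N$ (Arora et al., 2018).

**Definition 2.2 (Margin; Bréchet et al., 2023).** For $c\in(0,s)$, the set of weights with *margin* $c$ is
$$\mathcal A=\{\theta:L^N(\theta)\le(s-c)^2\}.$$

**Lemma 2.3.** *Every $W$ satisfies $\sigma_n(W)\ge s-\sqrt{L^1(W)}$ and $\|W\|_{\rm op}\le S+\sqrt{L^1(W)}$. If $W$ has rank $n$, then $G=2(I_n-T)W$, where*
$$T=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma_0\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$$
*is symmetric. In that case, for every $Z$,*
$$\|G\|_F^2=4L^1(W),\qquad L^1(W+Z)\le L^1(W)+\langle G,Z\rangle+\|Z\|_F^2. \tag{3}$$

These facts are standard. The singular value bounds follow from (1) and Weyl's inequality. The minimizer $U$ in (1) is the polar factor of $\Sigma_0^{1/2}W$. It satisfies $\Sigma_0^{1/2}U=TW$ and $G=2(W-\Sigma_0^{1/2}U)$. Using the same $U$ at $W+Z$ gives (3).

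**Diagonal networks.** Rotating the last layer, we may assume $\Sigma_0=\operatorname{Diag}(s_i^2)$. Let $\mathcal D$ be the set of tuples in which $W_j$ has positive entries $w_{j,i}$ in positions $(i,i)$, $i\le n$, and zeros elsewhere. Put $z_i=\prod_jw_{j,i}$. On $\mathcal D$ we have $L^N=\sum_i(z_i-s_i)^2$, and the full gradient is diagonal. A gradient step of size $\eta$ is
$$w_{j,i}\mapsto w_{j,i}+\frac{h_i}{w_{j,i}},\qquad h_i=2\eta z_i(s_i-z_i). \tag{4}$$
Let $\theta^{\rm bal}\in\mathcal D\cap\mathcal A$ be the balanced tuple with $w_{j,i}=s_i^{1/N}$ for $i<n$ and $w_{j,n}=c^{1/N}$.

## 3. Gradient norms

In this section we bound the parameter gradient from below using only the end-to-end matrix. The proofs are in Appendix B.

**Theorem 3.1 (Smallest gradient over all factorizations).** *Let $\mathcal L$ be any loss differentiable at $W\in\mathbb R^{n\times m}$. Put $G=\nabla\mathcal L(W)$ and $\Pi=G(W^\top G)^{N-1}$. Then*
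$$\inf_{\mu(\theta)=W}\|\nabla(\mathcal L\circ\mu)(\theta)\|^2=N\operatorname{tr}\big[(\Pi\Pi^\top)^{1/N}\big].$$

**Theorem 3.2 (Polyak-Łojasiewicz inequality without balancedness).** *Suppose in addition that $W$ has rank $n$ and $G=AW$ with $A$ symmetric. Then every factorization $\theta$ of $W$ satisfies*
$$\|\nabla(\mathcal L\circ\mu)(\theta)\|^2\ge N\big\|\Sigma^{(N-1)/(2N)}G\big\|_F^2.$$
*In particular, for the BW loss and all $\theta\in\Theta_*$,*
$$\|\nabla L^N(\theta)\|^2\ge4N\,\sigma_n(W)^{2-2/N}L^N(\theta). \tag{5}$$

Equality holds in (5) at $\theta^{\rm bal}$. The symmetry hypothesis holds for every differentiable function of $WW^\top$.

**Remark 3.3.** The squared error $\|W-Y\|_F^2$ admits no such inequality. Let $m\ge2$ and $0<r<\sigma_n(Y)$. Choose unit vectors $a,b$ with $a^\top Yb=-r$, and set $W=Y+rab^\top$. Then $a^\top Wb=0$, so $GW^\top G=0$ and $\Pi=0$. By Theorem 3.1, this full-rank matrix has factorizations with arbitrarily small gradient, although its loss is $r^2>0$.

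## 4. Worst-case convergence analysis

All bounds in this section are expressed through the scalar equation
$$\dot y=2N\,y^{2-2/N}(s-y),\qquad y(0)=c. \tag{6}$$
Fix $0<\epsilon<(s-c)^2$. The quantity $(s-y)^2$ reaches $\epsilon$ at time
$$t_\epsilon=\frac{\mathcal I}{2Ns^{2-2/N}},\qquad \mathcal I=\int_{c/s}^{1-\sqrt\epsilon/s}\frac{dx}{x^{2-2/N}(1-x)}. \tag{7}$$
For $c\le s/3$ and $\epsilon\le s^2/9$, splitting the integral at $1/2$ gives
$$\mathcal I\asymp\log\frac{s^2}{\epsilon}+\begin{cases}\log(s/c),&N=2,\\ (s/c)^{1-2/N},&N\ge3.\end{cases}$$
The proofs are in Appendix C.

### 4.1. Gradient flow

**Theorem 4.1 (Exact worst case of gradient flow).** *From every $\theta(0)\in\mathcal A$, the flow exists for all $t\ge0$, stays in $\Theta_*$, and converges to a global minimizer. For every $t\ge0$,*
$$\max_{\theta(0)\in\mathcal A}L^N(\theta(t))=(s-y(t))^2,$$
*and the maximum is attained at $\theta^{\rm bal}$.*

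**Remark 4.2.** For balanced weights, Bréchet et al. (2023, Remark 5.6) give the exponential rate
$$\frac{Nsc^{5-2/N}}{\big(L^N(\theta(0))+\operatorname{tr}\Sigma_0\big)^2}.$$
The exact worst-case curve decays at rate $4Nc^{2-2/N}$ initially and $4Ns^{2-2/N}$ asymptotically. It does not depend on the widths, the dimension, or the larger eigenvalues of the target.

**Remark 4.3.** The result extends to their smooth loss $L^1_\tau(W)=L^1([W,\sqrt\tau I_n])$. Put $z=s-\sqrt{L^1_\tau}$ and suppose $z>\sqrt\tau$. Lemma 2.3 for the augmented matrix gives $\Sigma+\tau I_n\succeq z^2I_n$, hence $\Sigma\succeq(1-\tau/z^2)(\Sigma+\tau I_n)$. It follows that $\|\nabla L^1_\tau\|_F^2\ge4(1-\tau/z^2)L^1_\tau$.

By Theorem 3.2, the worst-case formula then holds for initial values $z\ge c>\sqrt\tau$, with (6) replaced by
$$\dot y=2N(y^2-\tau)^{2-1/N}y^{-2}(s-y).$$
It is attained by the balanced diagonal network with products $\sqrt{s_i^2-\tau}$ for $i<n$ and $\sqrt{c^2-\tau}$ for $i=n$.

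### 4.2. Gradient descent

Consider $\theta_{k+1}=\theta_k-\eta\nabla L^N(\theta_k)$. The guarantee of Bréchet et al. (2023, Theorem 5.7) uses a constant step size, independent of $\epsilon$, and bounds the loss of all sufficiently late iterates. We study the best guarantee of this form over a class of initial weights.

**Definition 4.4 (Iteration complexity).** For $\mathcal C\subset\Theta_*$, let $E_k(\eta)$ be the supremum of $L^N(\theta_k)$ over those $\theta_0\in\mathcal C$ for which $\theta_k$ is defined. Call $\eta>0$ *admissible* if $E_k(\eta)\to0$. Let $K(\mathcal C)$ be the least $k$ such that $E_k(\eta)\le\epsilon$ for some admissible $\eta$.

We compare the classes
$$\mathcal A_{\rm bal}=\{\theta\in\mathcal A:\theta\text{ is balanced}\},\qquad \mathcal A_R=\{\theta\in\mathcal A:\max_j\|W_j\|_{\rm op}\le R\}.$$

**Theorem 4.5 (Balanced weights).** *If $\eta\le1/(32NS^{2-2/N})$ and $\theta_0\in\mathcal A_{\rm bal}$, then all iterates are defined and*
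$$L^N(\theta_k)\le\big(s-y(\eta k/4)\big)^2. \tag{8}$$
*If $\kappa\ge16$, then*
$$\tfrac18\,\kappa^{1-1/N}\mathcal I\le K(\mathcal A_{\rm bal})\le\big\lceil64\,\kappa^{1-1/N}\mathcal I\big\rceil.$$

Both $\kappa^{1-1/N}$ and $\mathcal I$ increase with $N$ and remain bounded as $N\to\infty$. The factor $(2/c^2)^N$ in the earlier bound can therefore be removed, but depth cannot lower the worst-case iteration count by more than a constant factor. At depth one, a single step with $\eta=1/2$ reaches a minimizer.

**Theorem 4.6 (Unbalanced weights).** *Let $R^N\ge s$ and $B=(s/c)^2(R^N/s)^{2-2/N}$.*

1. *If $\eta\le c^2/(24Ns^2R^{2N-2})$ and $\theta_0\in\mathcal A_R$, then all iterates are defined and (8) holds. Hence $K(\mathcal A_R)\le\lceil48B\mathcal I\rceil$.*
2. *If $n\ge2$, $c\le s/3$, $R^N\ge8S$ and $N\ge32\lceil\log(R^N/c)\rceil^2$, then*
$$K(\mathcal A_R)\ge\frac{B\,\mathcal I}{1400\log(s/c)}.$$

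In the construction for part 2, the last coordinate passes through a few small weights and then through many weights equal to $R$. Training multiplies their product by $s/c$ and spreads the increase over all layers. The partial products that follow the small weights therefore grow by nearly $s/c$. This produces large curvature in a direction that mixes the last coordinate with the first.

Taking $R^N=8S$ allows the layer norms to exceed those of a balanced minimizer by only the factor $8^{1/N}$. The two theorems then give the following separation.

**Corollary 4.7 (The cost of imbalance).** *Let $s=1$, $\kappa\ge16$, $\epsilon=1/9$, $c\le1/3$, $R^N=8S$ and $N\ge32\lceil\log(8S/c)\rceil^2$. Gradient flow has the same worst-case loss on $\mathcal A_{\rm bal}$ and $\mathcal A_R$ at every time, whereas*
$$K(\mathcal A_{\rm bal})\asymp\frac\kappa c,\qquad \frac{\kappa}{c^3\log(1/c)}\lesssim K(\mathcal A_R)\lesssim\frac{\kappa}{c^3}.$$

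## 5. Rank of the limit point

A positive margin means that the initial loss is below $s^2$. Above this level, we consider the question of Bréchet et al. (2023, Remark 4.7) for networks without a bottleneck: can a trajectory of full rank lose rank in the limit? The proofs are in Appendix D.

**Proposition 5.1 (Balanced weights keep their rank).** *Let $\theta(0)\in\Theta_*$ be balanced, and put $\sigma_*=\min\{\sigma_n(W(0)),s\}$. The flow exists for all $t\ge0$ and satisfies*
$$\sigma_n(W(t))\ge\sigma_*,\qquad L^N(\theta(t))\le e^{-4N\sigma_*^{2-2/N}t}L^N(\theta(0)).$$

Thus either hypothesis alone gives convergence from a full-rank start. Approximate versions of the two do not, even together.

**Theorem 5.2 (Collapse from a full-rank start).** *Let $N\ge4$, $n\ge2$ and $\delta>0$. For every target $\Sigma_0\succ0$ there is a gradient flow trajectory in $\Theta_*$, defined for all $t\ge0$, with*
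$$\sum_j\|D_j\|_{\rm op}\le\delta,\qquad L^N(\theta(0))\le s^2+\delta,$$
*that converges to a point with $\operatorname{rank}W=n-1$ and loss $s^2$.*

## 6. Conclusion

Under the margin condition, we determined the worst case of BW training exactly for gradient flow, and up to constants for gradient descent from balanced weights. For unbalanced weights, we proved a polynomially larger lower bound that is tight up to a logarithm at large depth.

That logarithm remains open, as does the unbalanced complexity at small depth. The descent lower bounds concern constant, uniformly convergent step sizes and do not cover line search. Theorem 5.2 constructs individual trajectories. It makes no claim about random initialization or about depths two and three.

# Appendix

Appendix A summarizes the results. Appendices B, C and D contain the proofs for Sections 3, 4 and 5.

## A. Summary of the results

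| Method | Initialization | Worst case | Reference |
|---|---|---|---|
| Flow | Margin | Time exactly $t_\epsilon$ | Theorem 4.1 |
| Descent | Margin, balanced | Order $\kappa^{1-1/N}\mathcal I$ steps | Theorem 4.5 |
| Descent | Margin, layer norms at most $R$ | Order $B\mathcal I$ steps up to $\log(s/c)$, at large depth | Theorem 4.6 |
| Flow | Balanced, full rank | Exponential convergence | Proposition 5.1 |
| Flow | Nearly balanced, loss just above $s^2$ | Rank collapse for $N\ge4$ | Theorem 5.2 |

## B. Proofs of Section 3

**Proof of Theorem 3.1.** Since $W_{j:1}^\top W_{N:j+1}^\top=W^\top$, formula (2) gives $g_N\cdots g_1=\Pi$ for every factorization of $W$.

We use the minimal-vector argument of Kempf and Ness (1979). Fix a factorization. Let $P_1,\dots,P_{N-1}$ be invertible, and let $P_0,P_N$ be identities. The substitution $W_j\mapsto P_jW_jP_{j-1}^{-1}$ preserves $W$ and sends $g_j$ to $P_j^{-\top}g_jP_{j-1}^\top$.

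The closure of the orbit of $g$ is invariant under this action and contains an element $\bar g$ of least norm. Its product is still $\Pi$. Differentiating the squared norm along $P_j=e^{tX}$, for each symmetric $X$, gives $\bar g_{j+1}^\top\bar g_{j+1}=\bar g_j\bar g_j^\top$. Thus $\bar g$ is balanced, and
$$\|\bar g\|^2=N\operatorname{tr}(\bar g_N\bar g_N^\top)=N\operatorname{tr}\big[(\Pi\Pi^\top)^{1/N}\big].$$
The infimum over every orbit therefore has the stated value. ∎

**Proof of Theorem 3.2.** Write $W=\Sigma^{1/2}O$ with $OO^\top=I_n$, and let $M=\Sigma^{1/2}A\Sigma^{1/2}$. Then
$$\Pi=(A\Sigma)^{N-1}AW=\Sigma^{-1/2}M^NO.$$
Since $M$ is symmetric, $\Pi\Pi^\top=\Sigma^{-1/2}(M^2)^N\Sigma^{-1/2}$.

Araki's inequality states that
$$\operatorname{tr}\big[(YXY)^{rq}\big]\le\operatorname{tr}\big[(Y^rX^rY^r)^q\big]$$
for $X,Y\succeq0$, $r\ge1$ and $q>0$. Take $X=M^2$, $Y=\Sigma^{-1/(2N)}$, $r=N$ and $q=1/N$. This gives
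$$\operatorname{tr}\big[(\Pi\Pi^\top)^{1/N}\big]\ge\|\Sigma^{-1/(2N)}M\|_F^2=\|\Sigma^{(N-1)/(2N)}G\|_F^2.$$
Theorem 3.1 gives the first claim, and Lemma 2.3 then gives (5). ∎

## C. Proofs of Section 4

Put $F(x)=x^{2-2/N}(s-x)$ and $\Psi(z)=\int_c^z dx/(2NF(x))$, so that $\Psi(y(t))=t$. Along a trajectory, write $L=L^N(\theta)$ and $z=s-\sqrt L$. When $z>0$, Lemma 2.3 and (5) give
$$\|g\|\ge2\sqrt N\,z^{1-1/N}\sqrt L. \tag{9}$$
Points with $L=0$ are stationary, so we assume $L>0$ whenever we divide by it.

### C.1. Gradient flow

**Proof of Theorem 4.1.** We have $\dot z=\|g\|^2/(2\sqrt L)$. Applying (9) to one factor $\|g\|$, and then to both, gives
$$\frac d{dt}\big(\sqrt N z^{1/N}\big)\ge\|g\|=\|\dot\theta\|,\qquad \frac d{dt}\Psi(z)\ge1.$$
The first inequality bounds the length of the trajectory by $\sqrt N(s^{1/N}-c^{1/N})$. Also $\sigma_n(W)\ge z\ge c$. The trajectory thus stays in a compact subset of $\Theta_*$, exists for all time, and converges.

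The second inequality gives $z(t)\ge y(t)\to s$. From $\theta^{\rm bal}$, only the last diagonal entries move. They remain equal, and their product solves (6). This proves equality. ∎

### C.2. Upper bounds for gradient descent

We use the estimates $e^v-1\le1.3v$ and $e^v-1-v\le0.6v^2$, valid for $0\le v\le1/2$.

**Lemma C.1 (Descent).** *Suppose $L<s^2$, $r^N\ge s$, and $\|W_j\|_{\rm op}\le re^{\delta_j}$, where $\delta_j\ge0$ and $\sum_j\delta_j\le\log\Gamma$. Put*
$$\beta=3N\eta\Gamma^2r^{2N-2},\qquad v=\sqrt N\eta\|g\|/r.$$
*If $\beta\le1/2$, then $v\le2\beta/3$ and $L^N(\theta-\eta g)\le L-(1-\beta)\eta\|g\|^2$.*

**Proof.** We have $\|G\|_F\le2s\le2r^N$. Hence $\|g_j\|_F\le2\Gamma r^{2N-1}$, which gives $v\le2\beta/3$.

Expand $Z=\mu(\theta-\eta g)-W$ in powers of $\eta$. Since $\sum_j\eta\|g_j\|_F/r\le v$, the part of degree $p$ has Frobenius norm at most $\Gamma r^Nv^p/p!$. The part of degree one has inner product $-\eta\|g\|^2$ with $G$. By (3),
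$$L^N(\theta-\eta g)\le L-\eta\|g\|^2+1.2\,\Gamma r^{2N}v^2+1.69\,\Gamma^2r^{2N}v^2.$$
The last two terms sum to at most $3\Gamma^2r^{2N}v^2=\beta\eta\|g\|^2$. ∎

**Lemma C.2 (Comparison with the flow).** *Suppose $\theta_0\in\mathcal A$, $N\eta s^{2-2/N}\le1/24$, and every step decreases $L$ by at least $\eta\|g\|^2/2$. Then (8) holds.*

**Proof.** Denote the values after one step by $L'$ and $z'$. By (9),
$$z'-z\ge\frac{L-L'}{2\sqrt L}\ge N\eta F(z).$$
Since $N\eta F(z)\le z/24$, we have $F\le2F(z)$ on $[z,z+N\eta F(z)]$. Each step therefore increases $\Psi(z)$ by at least $\eta/4$. ∎

**Proof of Theorem 4.6, part 1.** Let $z^{(k)}$ and $v_k$ be the values of $z$ and $v$ at $\theta_k$, with $r=R$. Define
$$\Gamma_k=\exp\Big(\sum_{i<k}v_i\Big),\qquad \beta_k=3N\eta\Gamma_k^2R^{2N-2}.$$
By the triangle inequality, $\theta_k$ satisfies the norm hypothesis of Lemma C.1 with $\Gamma=\Gamma_k$. We prove $\beta_k\le1/2$ by induction, starting from $\beta_0\le1/8$.

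Suppose $\beta_i\le1/2$ for $i<k$. Lemma C.1, inequality (9) and $R^N\ge s\ge z^{(i)}$ give
$$z^{(i+1)}-z^{(i)}\ge(1-\beta_i)\,v_iR\,(z^{(i)})^{1-1/N}\ge(1-\beta_i)v_iz^{(i)}.$$
Using $\log(1+x)\ge x-x^2/2$ and $v_i\le2\beta_i/3$, we obtain
$$\log\big(z^{(i+1)}/z^{(i)}\big)\ge v_i-\tfrac43\beta_iv_i. \tag{10}$$
Moreover, $\beta_{i+1}=\beta_ie^{2v_i}\ge\beta_i+2\beta_iv_i$, and $\beta_k\le e^{2/3}/2<1$. Hence $\sum_{i<k}\beta_iv_i\le1/2$.

Summing (10) now gives $\log(s/c)\ge\log\Gamma_k-2/3$, so $\Gamma_k\le2s/c$. The assumption on $\eta$ yields $\beta_k\le1/2$, which completes the induction.

Lemma C.2 proves (8). With the largest allowed $\eta$, we get $K(\mathcal A_R)\le\lceil4t_\epsilon/\eta\rceil=\lceil48B\mathcal I\rceil$. ∎

Gradient descent does not preserve balancedness exactly. As in Arora et al. (2019a), we control the accumulated error.

**Lemma C.3 (Layer norms).** *If $\sum_j\|D_j\|_{\rm op}\le\delta$, then $\|W_j\|_{\rm op}^2\le\|W\|_{\rm op}^{2/N}+2\delta$ for all $j$.*

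**Proof.** We have $\|W_j\|_{\rm op}^2\le\|W_1\|_{\rm op}^2+\delta$, so we may assume $\|W_1\|_{\rm op}^2>\delta$. Let $x_0$ be a top right singular vector of $W_1$. Put $x_j=W_jx_{j-1}$ and $q_j=\|x_j\|^2/\|x_{j-1}\|^2$.

Cauchy-Schwarz gives $\|W_j^\top x_j\|\ge\|x_j\|^2/\|x_{j-1}\|$. Therefore
$$\|x_{j+1}\|^2=\|W_j^\top x_j\|^2+x_j^\top D_jx_j\ge(q_j-\|D_j\|_{\rm op})\|x_j\|^2.$$
Inductively, $q_j\ge\|W_1\|_{\rm op}^2-\delta>0$ for all $j$. Multiplying these bounds gives $\|W\|_{\rm op}^{2/N}\ge\|W_1\|_{\rm op}^2-\delta$. ∎

**Proof of Theorem 4.5, upper bound.** Suppose the first $k$ steps each decrease $L$ by at least $\eta\|g\|^2/2$. A step changes $D_j$ by $\eta^2(g_{j+1}^\top g_{j+1}-g_jg_j^\top)$. At $\theta_k$ we thus have
$$\sum_j\|D_j\|_{\rm op}\le2\eta^2\sum_{i<k}\|\nabla L^N(\theta_i)\|^2\le4\eta s^2.$$
Let $r=S^{1/N}$. Since $\|W\|_{\rm op}\le2S$, Lemma C.3 gives
$$\|W_j\|_{\rm op}^2\le r^2\Big(4^{1/N}+\frac1{4N}\Big)\le r^2(4e^{1/4})^{1/N}.$$
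Lemma C.1 applies with $\Gamma^2=4e^{1/4}$ and $\beta\le12e^{1/4}/32<1/2$. The next step therefore has the required decrease as well.

Lemma C.2 proves (8). The largest allowed $\eta$ gives $\lceil4t_\epsilon/\eta\rceil=\lceil64\kappa^{1-1/N}\mathcal I\rceil$. ∎

### C.3. Lower bounds for gradient descent

We first show that small steps are slow, and then that large steps are not admissible.

**Lemma C.4 (Small steps).** *If $\theta^{\rm bal}\in\mathcal C$ and $N\eta s^{2-2/N}\le1/4$, then $E_k(\eta)\le\epsilon$ implies $k\ge t_\epsilon/(4\eta)$.*

**Proof.** Start at $\theta^{\rm bal}$. By (4), the last diagonal product evolves as
$$z'=z(1+u/N)^N,\qquad u=2N\eta z^{1-2/N}(s-z).$$
For $0<z<s$ we have $0<u\le1/2$, and so
$$0<z'-z\le2.6N\eta F(z)\le0.65(s-z).$$
Hence $z'<s$, and $F\ge0.35F(z)$ on $[z,z']$. Each step increases $\Psi(z)$ by at most $1.3\eta/0.35<4\eta$. Reaching loss $\epsilon$ requires $\Psi(z)\ge t_\epsilon$. ∎

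**Proof of Theorem 4.5, lower bound.** Consider the balanced diagonal networks with $w_{j,1}=w$ and $w_{j,i}=s_i^{1/N}$ for $i>1$. They belong to $\mathcal A_{\rm bal}$ when $w$ is near $S^{1/N}$. On this family, gradient descent is the map $w\mapsto w+2\eta w^{N-1}(S-w^N)$. Its derivative at the fixed point $S^{1/N}$ is $1-2N\eta S^{2-2/N}$.

If $N\eta S^{2-2/N}>1$, this fixed point is repelling. Orbits starting arbitrarily close to it then reach a fixed small distance from it at arbitrarily late times. Thus $\limsup_k E_k(\eta)>0$.

Every admissible $\eta$ therefore satisfies $N\eta S^{2-2/N}\le1$. Since $\kappa^{1-1/N}\ge4$, Lemma C.4 applies and gives $K(\mathcal A_{\rm bal})\ge\kappa^{1-1/N}\mathcal I/8$. ∎

For unbalanced weights, the sharp minimizer we need lies outside $\mathcal A_R$ and is reached only through training. Write $\Phi=\mathrm{id}-\eta\nabla L^N$.

**Lemma C.5 (Delayed instability).** *Let $\theta_0$ be an interior point of $\mathcal C$ whose orbit stays in $\Theta_*$ and converges to a global minimizer $\theta^*$. Suppose that either $\theta_0=\theta^*$ or every $D\Phi(\theta_k)$ is invertible. If $\eta$ is admissible, then $\eta\lambda_{\max}(\nabla^2L^N(\theta^*))\le2$.*

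**Proof.** Let $H=\nabla^2L^N(\theta^*)\succeq0$, and suppose $\nu=\eta\lambda_{\max}(H)-1>1$. Let $P$ project onto the top eigenspace of $H$. On its orthogonal complement, $I-\eta H$ has norm at most some $\nu'\in[1,\nu)$. Put
$$\delta=(\nu-\nu')/4,\qquad C=\{v:\|Pv\|\ge\|v-Pv\|\}.$$
Choose $\rho>0$ with two properties:

- On the closed ball of radius $2\rho$ about $\theta^*$, the map $\Phi$ is defined and $\|D\Phi-(I-\eta H)\|_{\rm op}\le\delta$.
- We have $L^N(\theta^*+v)>0$ for all $v\in C$ with $0<\|v\|\le\rho$.

The second property holds for small $\rho$ by Taylor's theorem.

Suppose two points of the ball differ by $v\in C$. Since $\|v\|\le2\|Pv\|$, their images differ by a vector $v'$ with
$$\|Pv'\|\ge(\nu-2\delta)\|Pv\|=(\nu'+2\delta)\|Pv\|\ge\|v'-Pv'\|.$$
Thus $v'\in C$, and the projection grows by a factor at least $\nu-2\delta>1$. Also $\|v'\|\le(\nu+\delta)\|v\|$.

The set $C'=\{v\in C:\rho/(\nu+\delta)\le\|v\|\le\rho\}$ is compact. Hence there are $\epsilon_0>0$ and $k_0$ such that, for all $k\ge k_0$, we have $\|\theta_k-\theta^*\|\le\rho$ and $L^N\ge\epsilon_0$ on $\theta_k+C'$. If $\theta_0=\theta^*$, we take $k_0=0$.

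In both cases $\Phi^{k_0}$ is a local diffeomorphism at $\theta_0$. For each sufficiently small nonzero $v=Pv$, some orbit starting in $\mathcal C$ therefore equals $\theta_{k_0}+v$ at time $k_0$. Its difference from $\theta_k$ stays in $C$ until it enters $C'$, and at that time its loss is at least $\epsilon_0$. This time tends to infinity as $v\to0$. Thus $\limsup_kE_k(\eta)\ge\epsilon_0$, contradicting admissibility. ∎

For $\theta\in\mathcal D$, define
$$p_j(\theta)=\prod_{l>j}w_{l,n}\prod_{l<j}w_{l,1},\qquad Q(\theta)=\sum_jp_j(\theta)^2.$$

**Lemma C.6 (Curvature).** *If $n\ge2$ and $\theta^*\in\mathcal D$ is a global minimizer, then $\lambda_{\max}(\nabla^2L^N(\theta^*))\ge Q(\theta^*)$.*

**Proof.** By (1), $L^1$ is the squared distance to the manifold $\{W:WW^\top=\Sigma_0\}$. Its Hessian at $W^*=\mu(\theta^*)$ is twice the projection onto the normal space. The normalized gradient of $W\mapsto(WW^\top)_{1n}$ at $W^*$ is the unit normal
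$$Z=\frac{s\,e_1e_n^\top+S\,e_ne_1^\top}{\sqrt{s^2+S^2}}.$$
Take $V_j=p_je_ne_1^\top$. Then $\|V\|^2=Q$ and $d\mu[V]=Q\,e_ne_1^\top$. Since $G=0$,
$$\nabla^2L^N(\theta^*)[V,V]\ge2\langle Z,d\mu[V]\rangle^2=\frac{2S^2}{s^2+S^2}Q^2\ge Q\|V\|^2.\qquad∎$$

**Proof of Theorem 4.6, part 2.** Let $\eta$ be admissible for $\mathcal A_R$. Put $\ell=\log(s/c)$ and $J=\lceil\log(R^N/c)\rceil$, so that $1<\ell\le J$ and $N\ge32J^2$.

For $\zeta\in[c,s]$, define $\bar\theta(\zeta)\in\mathcal D$ by
$$w_{j,n}=\begin{cases}R(\zeta/R^N)^{1/J},&j\le J,\\ R,&j>J,\end{cases}\qquad w_{j,i}=\begin{cases}R,&j\le N-J,\\ R(s_i/R^N)^{1/J},&j>N-J\end{cases}\quad(i<n).$$
The diagonal products are $s_1,\dots,s_{n-1},\zeta$. All these weights lie in $[R/e,R]$, and they exceed $R/e$ when $\zeta>c$. Moreover,
$$p_j(\bar\theta(\zeta))=R^{N-1}\qquad\text{for }J\le j\le N-J+1. \tag{11}$$

*Step 1: a preliminary bound on $\eta$.* Take $\zeta=s$ and replace $R$ by a slightly smaller $R'$, keeping $J$ fixed. The result is a global minimizer in the interior of $\mathcal A_R$, with $Q\ge N(R')^{2N-2}/2$. Lemmas C.5 and C.6 give, as $R'\to R$,
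$$\eta\le\frac4{NR^{2N-2}}\le\frac{R^2}{16NS^2}. \tag{12}$$
In particular, $N\eta s^{2-2/N}\le4\cdot8^{-(2-2/N)}\le1/4$.

*Step 2: diagonal orbits.* Let $\mathcal U\subset\mathcal D$ be defined by
$$R/e<w_{j,i}<R,\qquad z_i<s_i,\qquad L^N<(s-c)^2.$$
This set is open in $\mathcal D$ and lies in the interior of $\mathcal A_R$. For $\zeta>c$, it contains $t\bar\theta(\zeta)$ for all $t<1$ close enough to $1$. Hence $\bar\theta(c)$ lies in its closure.

Start in $\mathcal U$, fix a coordinate $i$, and write $w_j,z,h$ for its variables in (4). While $z<s_i$ and all $w_j>R/e$, inequality (12) and $2e^2<16$ give
$$0<h\sum_jw_j^{-2}\le\frac{z(s_i-z)}{S^2}\le1-\frac z{s_i}. \tag{13}$$
All weights then increase, and the new product satisfies $z<z'\le ze^{1-z/s_i}<s_i$. The two conditions therefore persist. The weights are increasing and bounded, so they converge. This forces $h\to0$ and $z\to s_i$. Thus the orbit converges to a global minimizer $\theta^*\in\mathcal D$.

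By (13), $h\le\min_jw_j^2$, so $w\mapsto w+h/w$ preserves the order of the weights. It multiplies smaller weights by larger factors. Hence $\max_jw_j/\min_jw_j\le e$ at all times.

For $i=n$, let $\gamma_j$ be the total increase of $\log w_j$. The inequality $\log(1+e^2x)\le e^2\log(1+x)$ gives $\gamma_j\le e^2\gamma_l$ for all $j,l$. Also $\sum_j\gamma_j=\log(s/z_n(\theta_0))\le\ell$. Therefore $\gamma_j\le8\ell/N$ for every $j$. Since the weights of the first coordinate also increase,
$$p_j(\theta^*)\ge p_j(\theta_0)\exp\Big(\sum_{l>j}\gamma_l\Big)\ge\frac{s}{z_n(\theta_0)}\,e^{-8j\ell/N}p_j(\theta_0). \tag{14}$$

*Step 3: almost every such orbit has invertible Jacobians.* The determinant of the full Jacobian $D\Phi$ is analytic on the connected set $\mathcal D$. It tends to $1$ along rays to the origin, because $L^N-\operatorname{tr}\Sigma_0$ is a sum of two positively homogeneous functions of degrees $2N$ and $N\ge3$. Its zero set is therefore null in $\mathcal D\cong(0,\infty)^{Nn}$.

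The restriction of $\Phi$ to $\mathcal D$ is the polynomial map (4), whose Jacobian at the origin is the identity. This map is thus a local diffeomorphism outside a null set, and preimages of null sets under it are null. Consequently, for almost every $\theta_0\in\mathcal U$, all $D\Phi(\theta_k)$ are invertible.

*Step 4: conclusion.* For these $\theta_0$, Lemmas C.5 and C.6 give $2/\eta\ge Q(\theta^*)$. Let $\theta_0\to\bar\theta(c)$ through such points. By (11) and (14),
$$\frac2\eta\ge\frac{s^2}{c^2}R^{2N-2}\sum_{J\le j\le N/(16\ell)}e^{-16j\ell/N}\ge\frac{s^2}{c^2}R^{2N-2}\,\frac{N}{32e\ell}.$$
Here the sum has at least $N/(16\ell)-J\ge N/(32\ell)$ terms, each at least $1/e$. Thus
$$\eta\le\frac{174\,\ell\,c^2}{Ns^2R^{2N-2}}.$$
Finally, $\theta^{\rm bal}\in\mathcal A_R$, and Lemma C.4 applies by Step 1. Together with (7), it gives $K(\mathcal A_R)\ge B\mathcal I/(1392\,\ell)$. ∎

## D. Proofs of Section 5

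### D.1. Balanced weights

**Proof of Proposition 5.1.** We track the smallest singular value, as Arora et al. (2019b) do for balanced flows. While the flow is in $\Theta_*$, the matrix $P=W_NW_N^\top$ equals $\Sigma^{1/N}$, and
$$\dot P=-(GW^\top+WG^\top)=2(T-I_n)\Sigma+2\Sigma(T-I_n).$$
Operator monotonicity of the square root and $\Sigma_0\succeq s^2I_n$ give $T\succeq s\Sigma^{-1/2}$. Let $\sigma=\sigma_n(W)$, and let $u$ be a corresponding unit eigenvector of $\Sigma$. Then
$$u^\top\dot Pu=4\sigma^2(u^\top Tu-1)\ge4\sigma(s-\sigma).$$
The function $\lambda_{\min}(P)=\sigma^{2/N}$ is locally Lipschitz, and its derivative equals $u^\top\dot Pu$ wherever it exists. Hence $\sigma$ cannot decrease while it is below $s$, so $\sigma\ge\sigma_*$.

The layers are bounded because $\|W_j\|_{\rm op}^N=\|W\|_{\rm op}\le S+\sqrt{L^N(\theta(0))}$. The flow therefore stays in a compact subset of $\Theta_*$ and exists for all time. Inequality (5) gives the rate. ∎

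### D.2. A collapsing trajectory

We use the following case of the strong stable manifold theorem (Shub, 1987). Suppose the Hessian of a smooth function at a critical point $p$ has a simple, positive largest eigenvalue, with unit eigenvector $v$. Then some negative gradient trajectory satisfies $\theta(t)\to p$ and $(\theta(t)-p)/\|\theta(t)-p\|\to v$.

**Proof of Theorem 5.2.** It suffices to treat $2\times2$ layers and $\Sigma_0=\operatorname{Diag}(S^2,s^2)$ with $S\ge s$. For the general case, use this example on coordinates $n-1$ and $n$, give each earlier coordinate the constant weights $s_i^{1/N}$, and pad with zeros. The gradient respects this block structure.

*Step 1: a smooth branch of the loss.* The singular values of a $2\times2$ matrix $X$ sum to $(\|X\|_F^2+2|\det X|)^{1/2}$. On $\{\det W\ge0\}$, the loss $L^1$ therefore equals
$$f(W)=\|W\|_F^2+S^2+s^2-2\sqrt{(SW_{11}+sW_{22})^2+(SW_{12}-sW_{21})^2}.$$
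The function $f$ is analytic near $W^*=Se_1e_1^\top$, and
$$f(W^*+Z)=s^2-2sZ_{22}+\|Z\|_F^2-\Big(Z_{12}-\frac sSZ_{21}\Big)^2+O(\|Z\|_F^3). \tag{15}$$
We will find a trajectory of $f\circ\mu$ whose product converges to $W^*$ while keeping a positive determinant.

*Step 2: critical points.* Fix a small $\phi>0$. Put $b=(\cos\phi,\sin\phi)^\top$ and $b^\perp=(-\sin\phi,\cos\phi)^\top$, and define $\rho>0$ by $\rho^N\cos^{N-1}\phi=S$. For $\xi\ge0$, let $\theta_\xi$ have layers
$$W_1=\rho e_1e_1^\top+\xi b^\perp e_2^\top,\qquad W_2=W_3=\rho e_1b^\top,\qquad W_j=\rho e_1b^\top+\xi e_2e_2^\top\quad(j\ge4).$$
Then $\mu(\theta_\xi)=W^*$, $W_{2:1}e_2=0$ and $e_2^\top W_{N:3}=0$. Since $\nabla f(W^*)=-2se_2e_2^\top$, formula (2) shows that $\theta_\xi$ is a critical point of $f\circ\mu$. For $\xi>0$, every layer other than $W_2$ and $W_3$ has positive determinant.

*Step 3: the Hessian at $\xi=0$.* At $\xi=0$ all layers are singular. Perturb them by $V$, and write the product as $W^*+Z$. Its determinant is $O(\|V\|^N)$, so $Z_{22}=Z_{12}Z_{21}/S+O(\|V\|^3)$. Substituting in (15) gives
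$$f(W^*+Z)=s^2+\langle X,V\rangle^2+(1-s^2/S^2)\langle Y,V\rangle^2+O(\|V\|^3),$$
where $X$ and $Y$ are the gradients of the $(1,1)$ and $(2,1)$ entries of $\mu$.

For $j<N$, $X_j$ is a positive multiple of $be_1^\top$, and $Y_j=0$. In the last layer, $X_N=\alpha e_1e_1^\top$ and $Y_N=\alpha e_2e_1^\top$ with the same $\alpha>0$. Thus $X\perp Y$ and $\|X\|>\|Y\|$. The largest Hessian eigenvalue is therefore simple and positive, with eigenvector $X$.

Finally, $\det(\rho e_1b^\top+t\,be_1^\top)=-\rho t\sin^2\phi$. Both $\det W_2$ and $\det W_3$ thus have strictly negative derivative in the direction $X$.

*Step 4: the trajectory.* By continuity, for small $\xi>0$ the Hessian at $\theta_\xi$ still has a simple, positive largest eigenvalue. It has a unit eigenvector $v$ along which $\det W_2$ and $\det W_3$ both have negative derivative. Take the strong stable trajectory that approaches $\theta_\xi$ from the direction $v$.

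For all large $t$, the determinants of $W_2(t)$ and $W_3(t)$ are negative, and those of the other layers are positive. Hence $\det W(t)>0$. The tail of the trajectory is thus a full-rank gradient flow trajectory of $L^N$. Its limit has rank one and loss $s^2$.

The imbalances along the trajectory are conserved, so they equal those of $\theta_\xi$. These tend to zero as $(\phi,\xi)\to0$. Choose $\phi$ and then $\xi$ small enough that $\sum_j\|D_j\|_{\rm op}\le\delta$. Starting the trajectory sufficiently late makes its initial loss at most $s^2+\delta$. ∎
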